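# Screening Without Design Conditions: Application to Optimal Multi-stage Predictor Design in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that variable screening for linear prediction requires no condition on the design. For every design matrix with $p$ columns there is a rule that keeps $m$ columns whose span approximates any $k$-sparse mean with expected squared error $O(\sigma^2k\log(ep/m))$. This is the optimal rate already for orthogonal designs, and the case $m=k$ is the classical bound for best subset selection. We apply the result to an experimenter who pays for each measured variable, has budget $\mu$, and works in $r$ stages. For Gaussian regressors with any known covariance and a response of unit variance, she can attain excess prediction error of order $kp\,\ell_r/\mu$, where $\ell_r$ is the $r$-fold iterated logarithm of $p/k$. A matching lower bound holds for independent regressors. Thus two stages cost a factor $\log\log(p/k)$, and about $\log^*(p/k)$ stages remove the logarithm entirely. Finally, we prove that this fails when the covariance is unknown.

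## I. Introduction

Consider learning a predictor in the linear model
$$Y=\beta_1X_1+\dots+\beta_pX_p+\sigma\varepsilon, \tag{1}$$
where at most $k$ coefficients are nonzero and $p$ is large. In gene expression studies and similar applications, a sample costs more when more variables are measured. Firouzi, Rajaratnam and Hero (2013) therefore proposed to assay all variables on a few samples, screen them, and spend the remaining budget on the survivors. Their proposal raises two questions. How much predictive power must a screen lose when the regressors are correlated? And what is the best predictor that a given budget can buy? We answer both in the minimax sense, up to absolute constants.

Existing screening guarantees restrict the design. Sure independence screening (Fan and Lv, 2008) needs the active variables to be marginally correlated with the response. Predictive Correlation Screening (Firouzi et al., 2013, 2017) and HOLP (Wang and Leng, 2016) threshold the min-norm least squares solution, under block structure or conditioning assumptions. For linear screeners, consistency is equivalent to a diagonal dominance condition (Wang et al., 2015). Approximate linear dependencies are the basic obstacle, as they are for the LASSO (Kelner et al., 2023): $Y$ may be predicted by a small difference of nearly collinear variables, none of which is useful alone.

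Like the oracle inequalities of model selection (Foster and George, 1994; Birgé and Massart, 2001; Rigollet and Tsybakov, 2011), our bound holds for every design. Those inequalities give the error $\sigma^2k\log(ep/k)$, and do not improve when one is allowed to keep more than $k$ variables. They therefore ask for as many samples to discard half of the variables as to solve the whole regression problem, and give no reason to use several stages.

Adaptive sampling is known to remove logarithmic factors when the variables can be judged one at a time. Examples are distilled sensing (Haupt et al., 2011) and best arm identification (Even-Dar et al., 2006), where $r$ rounds cost an $r$-fold iterated logarithm (Agarwal et al., 2017; Jin et al., 2019). We borrow the rapidly shrinking schedule of the last two papers. In regression with limited attribute observation, fast rates have been obtained under restricted eigenvalue or irrepresentability conditions and with logarithmic factors (Murata and Suzuki, 2018; Saad et al., 2020). The online bounds that avoid such conditions give slow rates and contain $\log\binom pk$ (Foster et al., 2016; Cao et al., 2026).

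We prove three results. First, the worst-case cost of screening down to $m$ variables is of order $\sigma^2k\log(ep/m)$. In particular, with a known covariance, $O(k)$ samples suffice to discard 99% of the variables at a small constant loss, however large $p$ is. Second, we find the minimax prediction error under an assay budget for every number of stages. Third, when the covariance is unknown and $2\le k\le\log p$, constant accuracy needs a budget of order at least $kp\log p/\log\log p$, instead of $kp$. The results are information-theoretic: the rules are not computationally efficient, and the constants are large.

Section II formulates the screening problem and Section III states the screening bounds. Section IV describes the construction behind them. Section V defines multi-stage designs, and Section VI gives their optimal allocation and risk. All proofs are in the Appendix.

## II. The variable screening problem

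Let $\mathbb X$ be any $n\times p$ matrix with columns $x_1,\dots,x_p$. For $A\subseteq\{1,\dots,p\}$, let $V_A$ be the span of $\{x_i:i\in A\}$, let $P_A$ be the orthogonal projection on $V_A$, and let $Q_A=\mathbf I-P_A$. The set of $k$-sparse means is $\mathcal F_k=\bigcup_{|S|\le k}V_S$. We observe
$$y=h+\sigma w,\qquad w\sim N(0,\mathbf I),$$
where $h\in\mathbb R^n$ is unknown.

A *screening rule of size $m$* is a randomized map $y\mapsto\hat A$ with $|\hat A|\le m$. It may depend on $\mathbb X,k,m$ and $\sigma$. Its loss at a target $f$ is $\|Q_{\hat A}f\|^2$, the part of $f$ that no later fit on the retained variables can recover. For arbitrary designs the support of $f$ is not identifiable, so this loss replaces the usual requirement that $\hat A$ contain the support. We allow $f\ne h$, because later stages see only a projection of the target.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. For a symmetric matrix $G$, $\operatorname{tr}G_+$ is the sum of its positive eigenvalues.

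## III. Finite-sample theory

The following proposition is the main result.

**Proposition 1.** *Let $\mathbb X$ be arbitrary and $1\le k\le m\le p$.*

*(a) There is a rule of size $m$ such that, for all $h\in\mathbb R^n$ and $f\in\mathcal F_k$,*
$$E\|Q_{\hat A}f\|^2\le C\|f-h\|^2+C\sigma^2k\log(ep/m).$$
*In particular, for all $h\in\mathbb R^n$,*
$$E\|Q_{\hat A}h\|^2\le C\Big\{\min_{|S|\le k}\|Q_Sh\|^2+\sigma^2k\log\frac{ep}{m}\Big\}. \tag{2}$$

*(b) For every integer $R\ge1$ there is a rule of size $(R+1)m$ such that, for all such $h$ and $f$,*
$$E\|Q_{\hat A}f\|^2\le(1+C/R)\|f-h\|^2+CR^{60}\sigma^2k\log(ep/m).$$

*(c) If $\mathbb X=\mathbf I_p$ and $m\le p/4$, then every rule of size $m$ has $E\|Q_{\hat A}h\|^2\ge c\sigma^2k\log(ep/m)$ for some $h\in\mathcal F_k$.*

*Proof:* See the Appendix.

Up to a constant, then, no design is harder to screen than the orthogonal one. The leading factor in (b) will keep errors from compounding over stages.

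Next suppose that in (1) we have $X\sim N(0,\Sigma)$ and an independent $\varepsilon\sim N(0,1)$. The covariance $\Sigma$ is arbitrary, possibly singular. Except in Proposition 5 it is known, as in the model-X setting (Candès et al., 2018). The noise level need not be known. The following bound applies even when $n$ is much smaller than $m$.

**Proposition 2.** *Let $k\le m\le p$. From $n\ge3$ independent samples of $(X,Y)$ one can select at most $m$ variables so that, for every $k$-sparse $\beta$ and every $\sigma$,*
$$E\big[\operatorname{Var}(Y\mid X_{\hat A})\big]-\sigma^2\le C\operatorname{Var}(Y)\,\frac{k\log(ep/m)}{n}.$$
*Here the conditional variance refers to a new sample, with $\hat A$ held fixed.*

*Proof:* See the Appendix.

## IV. Pooled screening

By the minimax theorem it suffices to screen well under each finitely supported prior $\nu$ on triples $(S,f,h)$ with $|S|\le k$ and $f\in V_S$. The idea is to hide the real signal among simulated ones.

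Put $M=\lfloor m/k\rfloor$ and let $(S_j,f_j,h_j)$, $j\le M$, be independent draws from $\nu$. The first is the real one. The union $A=\bigcup_jS_j$ has at most $m$ elements, so its entropy is at most
$$D=m\log(ep/m).$$
We will screen all $M$ signals together, from noisy random sums, at a total loss of order $D$ plus a small fraction of their energy. By symmetry the real signal bears a share $1/M$ of the loss, and $D/M\le2k\log(ep/m)$.

Fix $\delta\in(0,1/2]$ and put $\eta=\delta^{10}$. Let the weights $s_{tj}$ be independent standard normal variables conditioned on $[-K,K]$, with $K$ chosen to make their variance $1-\eta$. Let $\xi_t$ be independent standard normal vectors. Define
$$\|u\|_*=\max_{|A'|\le m}\|P_{A'}u\|,\qquad \pi(z)=\arg\min_u\Big\{\tfrac12\|z-u\|^2+\frac{\|u\|_*^2}{2\eta}\Big\}.$$
The proximal map $\pi$ is the 1-Lipschitz gradient of a convex function, so $0\preceq\nabla\pi\preceq\mathbf I$ almost everywhere. Write $\mathcal H_t$ for the history $(Z_0,\dots,Z_{t-1})$ of the observations below. Conditioning on $\mathcal H_t$ treats all $M$ triples and all weights as unobserved.

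**Pooled screening algorithm.**

1. Observe $Z_0=\sum_js_{0j}h_j+\xi_0$. Put $J=\mathbf I-\nabla\pi(Z_0)$, $g_j=Jh_j$ and $\Gamma=\sum_jg_jg_j^T$.

2. For $t=1,2,\dots$ form
$$\Lambda_t=E[\Gamma\mid\mathcal H_t],\qquad\Lambda_{t,A}=E[\Gamma\mid\mathcal H_t,A],\qquad L_t=\Big(\mathbf I-\sum_{1\le u<t}B_u^TB_u\Big)^{1/2}.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $L_t\Lambda_tL_t$, with measurably chosen orthonormal eigenvectors $e_i$. Let $B^{(d)}$ have rows $\lambda_i^{-1/2}e_i^TL_t$, $i\le d$, so that $B^{(d)}\Lambda_tB^{(d)T}=\mathbf I_d$. Put
$$\Delta_d=E\big[\operatorname{tr}(\mathbf I_d-B^{(d)}\Lambda_{t,A}B^{(d)T})_+\mid\mathcal H_t\big].$$
If no $d$ satisfies both $\lambda_d\ge1$ and $\Delta_d>\delta d$, stop. Otherwise let $d_t$ be the least such $d$, set $B_t=B^{(d_t)}$, and observe $Z_t=B_t\sum_js_{tj}g_j+\xi_t$.

3. Output the union $\hat A$ of $R$ independent draws from the final posterior law of $A$.

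Since $\lambda_{d_t}\ge1$, we have $B_t^TB_t\preceq L_t^2$, so $L_{t+1}$ is well defined.

Each new observation either reveals information about $A$ or makes the posterior second moment more concentrated. When the algorithm stops, knowing $A$ would hardly change that second moment. Posterior draws of $A$ then serve about as well as $A$ itself. This gives the following bound, from which Proposition 1 follows by iteration on residuals.

**Proposition 3.** *For every $\mathbb X$, $k\le m\le p$, $\epsilon\in(0,1]$ and integer $R\ge1$, there is a rule of size $Rm$ such that, for all $h\in\mathbb R^n$ and $f\in\mathcal F_k$,*
$$E\|Q_{\hat A}f\|^2\le\Big(1+\frac1R\Big)\Big\{\|f-h\|^2+\epsilon(\|f\|^2+\|h\|^2)+C\epsilon^{-60}\sigma^2k\log\frac{ep}m\Big\}. \tag{3}$$

*Proof:* See the Appendix.

The proof uses several known tools. These are Gaussian comparison through Stein kernels (Ledoux et al., 2015), the tracking of posterior moments as in stochastic localization (Eldan, 2020), the triangular coupling behind the transport inequality of Talagrand (1996), and Maurey's averaging argument (Pisier, 1981). For orthonormal columns, $\|\cdot\|_*$ is dual to the support norm of Argyriou et al. (2012).

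## V. Multi-stage predictor design

Return to the Gaussian model of Proposition 2. At each stage of an *$r$-stage design*, the experimenter uses the earlier stages to choose a number of new samples and a nonempty panel of variables for each. She then observes the responses and the chosen variables. Each measured variable costs one unit, and the total cost may not exceed $\mu$. She finally outputs $\hat\beta$. Randomization is allowed, and $r=\infty$ means that the number of stages is unrestricted.

The minimax excess mean squared error is
$$\mathcal R_r(\Sigma,\mu)=\inf_{\text{designs}}\ \sup_{\|\beta\|_0\le k,\ \operatorname{Var}(Y)\le1}E\big[(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta)\big].$$
The budget $np+(t-n)k\le\mu$ of Firouzi et al. (2013) is the case of two stages with panels of sizes $p$ and $k$.

## VI. Optimal stage-wise budget allocation

Define
$$\ell_1=\log(ep/k),\qquad \ell_{i+1}=1+\log\ell_i,\qquad\ell_\infty=1.$$
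Then $\ell_r\le2$ once $r\ge\log^*(p/k)+C$.

**Proposition 4.** *For $k\le p/4$, $\mu>0$ and $1\le r\le\infty$,*
$$c\min\Big\{1,\frac{kp\,\ell_r}{\mu}\Big\}\le\mathcal R_r(\mathbf I,\mu)\le\sup_\Sigma\mathcal R_r(\Sigma,\mu)\le C\min\Big\{1,\frac{kp\,\ell_r}{\mu}\Big\}.$$
*The upper bound is attained by a $k$-sparse predictor, with one panel per stage.*

*Proof:* See the Appendix.

The design spends half of its budget on full assays. A later stage with $i$ stages to go, counting itself, spends at most $\mu/\ell_i$ on at most $p/\ell_i^{64}$ variables. With two stages, the first screen reduces the dimension only by a power of $\log(ep/k)$.

Reducing to $k$ variables at once is suboptimal. The lower bound proof with $r=1$ shows that a predictor confined to $k$ variables chosen in the first stage has worst-case risk at least $c\min\{1,kp\ell_1/\mu\}$, as if there were no second stage. This does not conflict with the logarithmic allocation rule of Firouzi et al. (2013), which holds the coefficients fixed as the budget grows.

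The last proposition shows that the assumption of a known $\Sigma$ cannot be dropped.

**Proposition 5.** *Let $p\ge C$, $2\le k\le\log p$ and $\mu\le ckp\log p/\log\log p$. Every design that does not depend on $\Sigma$, with any number of stages, has risk at least $1/8$ for some nonsingular $\Sigma$ and some $k$-sparse $\beta$ with $\operatorname{Var}(Y)=1$.*

*Proof:* See the Appendix.

A single stage of subset selection reaches constant accuracy with budget $O(kp\log p)$ without knowing $\Sigma$ (Verzelen, 2012). In this range of $k$, adaptivity therefore saves a factor of order $\log p$ when $\Sigma$ is known, and at most of order $\log\log p$ when it is not.

## VII. Conclusion

Correlation among the regressors does not increase the worst-case statistical cost of screening, when screening is judged by the predictive power it retains. For a known Gaussian design, this determines the worst-case value of an assay budget and of each additional stage. We leave open the exact rate for unknown covariance, and the question of which designs admit an efficient rule satisfying (2).

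## VIII. Appendix

We use three elementary facts.

**Maximal inequality.** If $\zeta$ is centered Gaussian with covariance at most $\mathbf I$, then
$$E\max_{|A|\le m}\|P_A\zeta\|^2\le6m\log(ep/m). \tag{4}$$
This follows from Jensen's inequality, since there are at most $(ep/m)^m$ sets and $Ee^{\|P_A\zeta\|^2/4}\le2^{m/2}$ for each.

**Best subset fit.** If $f\in\mathcal F_k$ and $\hat f$ is a point of $\mathcal F_k$ nearest to $z$, then $\|\hat f-f\|^2\le2\langle z-f,\hat f-f\rangle$. Hence
$$\|\hat f-f\|\le2\max_{|A|\le2k}\|P_A(z-f)\|. \tag{5}$$

**Splitting.** From $y=h+\sigma w$ one can generate observations $F_th+\xi_t$ with fresh standard normal noises, for adaptively chosen matrices satisfying $\sum_tF_t^TF_t\preceq\sigma^{-2}\mathbf I$.

To see this, suppose we hold $u=\Theta^{1/2}h+w$, with $w$ standard normal and independent of the past. Initially $\Theta=\sigma^{-2}\mathbf I$. Given $F$, put $\Theta'=\Theta-F^TF\succeq0$. By polar decomposition, the matrix obtained by stacking $F$ on $\Theta'^{1/2}$ equals $O\Theta^{1/2}$ with $O^TO=\mathbf I$. For a fresh standard normal $w'$, the two blocks of $Ou+(\mathbf I-OO^T)w'$ have means $Fh$ and $\Theta'^{1/2}h$ and independent standard noises. Release the first block and hold the second.

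### Proof of Proposition 1

We use Proposition 3, which is proved independently below. Put $b=\|f-h\|$.

Suppose a set $A$ has been selected and an independent observation $y'$ of $h$ is available. A *residual step* applies Proposition 3 in the space $V_A^\perp$, to the columns $Q_Ax_i$ and the data $Q_Ay'$, and adds the output $A'$ to $A$. The target $Q_Af$ is $k$-sparse in these columns, and its loss is $\|Q_{A\cup A'}f\|^2$. Moreover,
$$\|Q_Af-Q_Ah\|\le b,\qquad\|Q_Af\|^2+\|Q_Ah\|^2\le3\|Q_Af\|^2+2b^2. \tag{6}$$

(a) Let $q=\lfloor\log_2(m/k)\rfloor$. Split $y$ into $q+1$ independent observations, one of noise variance $2^q\sigma^2$ and one of variance $2^i\sigma^2$ for each $1\le i\le q$. Their precisions sum to $\sigma^{-2}$.

From the first observation, select the support of a best subset fit. By (4) and (5), its expected loss satisfies
$$a_{q+1}\le Cb^2+C2^q\sigma^2k\{\log(ep/m)+q+1\}.$$
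For $i=q,\dots,1$, make a residual step with observation $i$, taking $R=1$, $\epsilon=1/24$ and size $\lfloor m2^{-i}\rfloor\ge k$. By (3) and (6), the expected loss $a_i$ after this step satisfies
$$a_i\le\tfrac14a_{i+1}+Cb^2+C2^i\sigma^2k\{\log(ep/m)+i+1\}.$$
Summing with weights $4^{1-i}$ gives $a_1\le Cb^2+C\sigma^2k\log(ep/m)$. The total size is at most $k+m(1-2^{-q})\le m$. Inequality (2) follows by taking $f=P_Sh$ and using $\|Q_{\hat A}h\|\le\|Q_{\hat A}f\|+b$.

(b) Split $y$ into two observations of variance $2\sigma^2$. Apply (a) to the first. With the second, make a residual step with parameters $m$, $R$ and $\epsilon=1/R$. The claim follows from (3) and (6).

(c) Let $S$ be a uniform $k$-set and $i_*$ a uniform element of $S$. Let $h=a\sigma1_S$ under $\mathbb P_1$ and $h=a\sigma1_{S\setminus i_*}$ under $\mathbb P_0$. Under $\mathbb P_0$, given $y$ and $S\setminus i_*$, the index $i_*$ is uniform on $p-k+1$ values. Therefore
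$$\mathbb P_0(i_*\in\hat A)\le\alpha:=4m/(3p)\le1/3.$$
Let $a$ be the upper $\alpha$-quantile of $N(0,1)$, so that $a^2\ge c\log(ep/m)$. The Neyman–Pearson lemma gives $\mathbb P_1(i_*\in\hat A)\le1/2$. The Bayes risk is thus at least $ka^2\sigma^2/2$. ∎

### Proof of Proposition 2

We prove a more general statement for use in Proposition 4. Let $x_i$ be the columns of $\Sigma^{1/2}$, and write $X_i=\langle x_i,U\rangle$ with $U\sim N(0,\mathbf I_p)$. Put $f=\sum_i\beta_ix_i$ and $v=\operatorname{Var}(Y)$, which we may assume positive. Measuring a panel $A$ reveals $P_AU$, and $\operatorname{Var}(Y\mid X_A)-\sigma^2=\|Q_Af\|^2$.

Take $n\ge3$ samples on the panel $A$, with response vector $\mathbf Y$. Put $h=P_Af$ and $\kappa=\|\mathbf Y\|/v$. Given $\mathbf Y$,
$$z=\|\mathbf Y\|^{-1}\sum_{l\le n}Y_lP_AU_l\sim N(\kappa h,\ P_A-hh^T/v).$$
Add independent $N(0,Q_A+R\mathbf I)$ noise to $z$. Since $\|h\|^2\le v$, the resulting density is at most $\sqrt{1+1/R}$ times that of $N(\kappa h,(R+1)\mathbf I)$.

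Apply Proposition 1(b) with target $\kappa f$, divide by $\kappa^2$, and use $E\kappa^{-2}=v/(n-2)$. We obtain a set $A'$ of size at most $(R+1)m$ with
$$E\|Q_{A'}f\|^2\le(1+C/R)\|Q_Af\|^2+CR^{61}vk\log(ep/m)/n. \tag{7}$$
For the full panel we have $h=f$. The same argument with $R=1$ and Proposition 1(a) proves Proposition 2. ∎

### Proof of Proposition 3

Let $\tau(s)=1-e^{(s^2-K^2)/2}\in[0,1]$ on $[-K,K]$. Integration by parts shows that a weight $s$ satisfies
$$E[s\varphi(s)]=E[\tau(s)\varphi'(s)]. \tag{8}$$
In particular $E\tau(s)=Es^2=1-\eta$. Thus $\eta=2Ke^{-K^2/2}/\int_{-K}^Ke^{-s^2/2}ds$, so the required $K$ exists and $K^2\le C\log(1/\eta)$. We apply (8) to Lipschitz functions of a pooled observation, which is justified by first averaging over its Gaussian noise.

The following lemma measures the progress made by one observation. We write $\mathcal I$ for mutual information.

**Lemma.** *Let $(A,g_1,\dots,g_M)$ take finitely many values, with $g_j\in\mathbb R^d$. Suppose that $G=\sum_jg_jg_j^T$ satisfies*
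$$EG=\mathbf I,\qquad E\operatorname{tr}(\mathbf I-E[G\mid A])_+\ge\delta d.$$
*Let $Z=\sum_js_jg_j+\xi$ with fresh weights and noise. Put $\hat G=E[G\mid Z]$ and $\mathcal D=-E\log\det\frac12(\mathbf I+\hat G)$. Then*
$$\mathcal I(A;Z)+\mathcal D\ge c_\delta d,\qquad c_\delta=\delta^4/576^2.$$

*Proof.* Let $\Pi_A$ project on the eigenspaces of $E[G\mid A]$ with eigenvalues above 1. The positive and negative parts of $E[G\mid A]-\mathbf I$ have equal expected traces. Also $E[ZZ^T\mid A]=\mathbf I+(1-\eta)E[G\mid A]$. Hence
$$E\big[\|\Pi_AZ\|^2-2\operatorname{tr}\Pi_A\big]\ge(\delta-\eta)d\ge\delta d/2.$$
Put $a=\delta/48$ and define the convex function
$$\Psi(z)=\log\sum_\alpha\mathbb P(A=\alpha)\exp\{a\|\Pi_\alpha z\|^2-2a\operatorname{tr}\Pi_\alpha\}.$$
The variational formula for relative entropy, applied conditionally on $Z$, gives
$$a\delta d/2\le\mathcal I(A;Z)+E\Psi(Z). \tag{9}$$
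For an independent $\zeta\sim N(0,2\mathbf I)$, Jensen's inequality gives
$$E\Psi(\zeta)\le d\{-\tfrac12\log(1-4a)-2a\}\le8a^2d.$$

To compare these expectations, let $\psi(z)=\min_x\{\Psi(x)+\frac12\|x-z\|^2\}$. This function is convex and has a 1-Lipschitz gradient. For a projection $\Pi$,
$$a\|\Pi x\|^2+\tfrac12\|x-z\|^2\ge\frac a{1+2a}\|\Pi z\|^2\ge a\|\Pi z\|^2-2a^2\|z\|^2.$$
Consequently $\Psi(z)-2a^2\|z\|^2\le\psi(z)\le\Psi(z)$.

Let $Z^u=\sqrt uZ+\sqrt{1-u}\,\zeta$. By (8) and Gaussian integration by parts,
$$\begin{aligned}\frac d{du}E\psi(Z^u)&=\tfrac12E\operatorname{tr}\Big[\Big(\sum_j\tau(s_j)g_jg_j^T-\mathbf I\Big)\nabla^2\psi(Z^u)\Big]\\&\le\tfrac12E\operatorname{tr}[(\hat G-\mathbf I)\nabla^2\psi(Z^u)]\le\tfrac12E\operatorname{tr}(\hat G-\mathbf I)_+.\end{aligned}$$
Here we used $\tau\le1$ and $0\preceq\nabla^2\psi\preceq\mathbf I$, and conditioned on $(Z,\zeta)$. Since $E\|Z\|^2\le2d$, inequality (9) yields
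$$\delta^2d/192=(a\delta/2-12a^2)d\le\mathcal I(A;Z)+\tfrac12E\operatorname{tr}(\hat G-\mathbf I)_+. \tag{10}$$

Let $\gamma_i$ be the eigenvalues of $\frac12(\mathbf I+\hat G)$. Using $E\hat G=\mathbf I$ and Cauchy–Schwarz,
$$\mathcal D=E\sum_i(\gamma_i-1-\log\gamma_i)\ge\tfrac12E\sum_i(1-\gamma_i)_+^2\ge\frac{\{E\operatorname{tr}(\hat G-\mathbf I)_+\}^2}{8d}.$$
With $x=(\mathcal I(A;Z)+\mathcal D)/d$, inequality (10) gives $\delta^2/192\le x+\sqrt{2x}$. Either $x\ge1$ or $\delta^2/192\le3\sqrt x$, and both imply the claim. ∎

We now analyze the algorithm under a fixed finitely supported prior. Put
$$\mathcal B=M\,E\|f-h\|^2,\qquad\mathcal E=M\,E(\|f\|^2+\|h\|^2)+\eta^{-3}D.$$

**Step 1: the first observation.** Write $v=\sum_js_{0j}h_j$, $\pi=\pi(Z_0)$, $\hat v=Z_0-\pi$ and $\phi(u)=\|u\|_*^2/(2\eta)$. Then $\hat v$ is a subgradient of $\phi$ at $\pi$, and $\pi-\xi_0=v-\hat v$. The subgradient inequality at the point $(1+1/\eta)\xi_0$ gives
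$$\phi(\pi)+\eta^{-1}\langle\hat v,\xi_0\rangle\le(1+1/\eta)^2\phi(\xi_0)+\langle\hat v,v-\hat v\rangle\le4\eta^{-2}\phi(\xi_0)+\|v\|^2/4.$$
Gaussian integration by parts gives $E\langle\hat v,\xi_0\rangle=E\operatorname{tr}J$. Hence, by (4),
$$\tfrac12E\|\pi\|_*^2+E\operatorname{tr}J\le12\eta^{-2}D+\eta\mathcal E/4\le13\eta\mathcal E. \tag{11}$$

Put $H=\mathbf I-J$. Since $H^2\preceq2H$,
$$\|f_j-g_j\|^2\le\|f_j-h_j\|^2+2f_j^THh_j.$$
The vector $v_f=\sum_js_{0j}f_j$ lies in $V_A$, so $\langle v_f,\pi\rangle\le\|v_f\|\,\|\pi\|_*$. By (8) and (11),
$$E\sum_j\tau(s_{0j})f_j^THh_j=E\langle v_f,\pi\rangle\le\sqrt{26\eta}\,\mathcal E.$$
Replacing $\tau$ by 1 changes the left side by at most $\eta E\sum_j\|f_j\|\|h_j\|\le\eta\mathcal E/2$. Therefore
$$E\sum_j\|f_j-g_j\|^2\le\mathcal B+12\sqrt\eta\,\mathcal E. \tag{12}$$

**Step 2: a potential.** Let $\Phi_t$ be the entropy of the posterior law of $A$ given $\mathcal H_t$, plus $\log\det(\mathbf I+\Lambda_t)$. We have $\Lambda_1=J\Omega J$ with $\Omega=E[\sum_jh_jh_j^T\mid Z_0]$. Since $\log(1+x)\le\sqrt x$,
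$$\log\det(\mathbf I+\Lambda_1)\le\operatorname{tr}\big[(J\Omega J)^{1/2}\big]\le\|J\|_F\|\Omega^{1/2}\|_F\le\sqrt{\operatorname{tr}J\operatorname{tr}\Omega}.$$
By (11), $E\Phi_1\le D+\sqrt{13\eta}\,\mathcal E\le5\delta^5\mathcal E$.

Suppose the algorithm continues at time $t$, and condition on $\mathcal H_t$. The Lemma applies to the vectors $B_tg_j$. The expected decrease of the entropy is $\mathcal I(A;Z_t)$. Since $\Lambda_t$ is a martingale, the expected decrease of the log determinant equals
$$2E\,\mathrm{KL}\big(N(0,\mathbf I+\Lambda_{t+1})\,\big\|\,N(0,\mathbf I+\Lambda_t)\big).$$
As $\|B_t\|\le1$, we may pass both laws through the channel $x\mapsto B_tx+(\mathbf I-B_tB_t^T)^{1/2}\xi$. It maps $N(0,\mathbf I+\Lambda)$ to $N(0,\mathbf I+B_t\Lambda B_t^T)$. By data processing, the last display is at least $\mathcal D$.

Thus $E[\Phi_{t+1}\mid\mathcal H_t]\le\Phi_t-c_\delta d_t$. Since $\Phi_t\ge0$ and $d_t\ge1$, the stopping time $t_*$ is almost surely finite, and Fatou's lemma gives
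$$E\Phi_{t_*}+c_\delta E\sum_{1\le t<t_*}d_t\le5\delta^5\mathcal E. \tag{13}$$
Write $\Lambda,\Lambda_A,L,\Phi$ for the values at $t_*$. Since $B_t\Lambda_tB_t^T=\mathbf I_{d_t}$,
$$E\operatorname{tr}[(\mathbf I-L^2)\Gamma]=\sum_{t\ge1}E\big[1_{t<t_*}\operatorname{tr}(B_t\Gamma B_t^T)\big]=E\sum_{1\le t<t_*}d_t\le C\delta\mathcal E. \tag{14}$$

**Step 3: at the stopping time, $\Lambda_A$ is close to $\Lambda$.** Let $W(\cdot,\cdot)$ be the quadratic Wasserstein distance between the centered Gaussian laws with the given covariances. We claim that
$$EW^2(\Lambda_A,\Lambda)\le C\delta\mathcal E. \tag{15}$$

Condition on $\mathcal H_{t_*}$, and put $\tilde\Lambda=L\Lambda L$ and $\tilde\Lambda_A=L\Lambda_AL$. Let $F$ have columns $\sqrt{\lambda_i}e_i$, so that $\tilde\Lambda=FF^T$. The range of $\tilde\Lambda_A$ almost surely lies in that of its mean $\tilde\Lambda$. Hence $\tilde\Lambda_A=FG_AF^T$, where $EG_A=\mathbf I$ and the leading $d\times d$ block of $G_A$ is $G_A^{(d)}=B^{(d)}\Lambda_AB^{(d)T}$.

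Take the Cholesky factorization $\frac12(\mathbf I+G_A)=TT^T$, with $T$ lower triangular. Let $b_i$ be the expected squared norm of row $i$ of $\mathbf I-T$. Each row of $T$ has expected squared norm 1, so
$$b_i=2(1-ET_{ii})\le-E\log T_{ii}^2.$$
Using $-\log\frac{1+x}2\le(1-x)_+$ for $x\ge0$, we obtain
$$\sum_{i\le d}b_i\le-E\log\det\tfrac12(\mathbf I+G_A^{(d)})\le\Delta_d.$$
Always $\Delta_d\le d$, and the stopping rule gives $\Delta_d\le\delta d$ whenever $\lambda_d\ge1$. Put $d(\theta)=\#\{i:\lambda_i\ge\theta\}$, $\Delta_0=0$ and $\bar\Lambda_A=\frac12(\tilde\Lambda+\tilde\Lambda_A)=(FT)(FT)^T$. Then
$$\begin{aligned}EW^2(\tilde\Lambda,\bar\Lambda_A)&\le E\|F-FT\|_F^2=\sum_i\lambda_ib_i\le\int_0^\infty\Delta_{d(\theta)}\,d\theta\\&\le\sum_i\min(\lambda_i,1)+\delta\operatorname{tr}\tilde\Lambda\le2\Phi+\delta\operatorname{tr}\Lambda.\end{aligned}$$
The last inequality uses $\min(x,1)\le2\log(1+x)$ and $0\preceq L\preceq\mathbf I$.

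Next, couple $N(0,\tilde\Lambda_A)$ and $N(0,\tilde\Lambda)$ optimally, add the same independent $N(0,\tilde\Lambda_A)$ vector to both, and divide by $\sqrt2$. This shows that $W(\tilde\Lambda_A,\bar\Lambda_A)\le W(\tilde\Lambda_A,\tilde\Lambda)/\sqrt2$. By the triangle inequality,
$$W^2(\tilde\Lambda_A,\tilde\Lambda)\le12\,W^2(\tilde\Lambda,\bar\Lambda_A).$$
Finally, the coupling $u\mapsto Lu$ and the inequality $(\mathbf I-L)^2\preceq\mathbf I-L^2$ give $W^2(\Lambda,\tilde\Lambda)\le\operatorname{tr}[(\mathbf I-L^2)\Lambda]$, and likewise for $\Lambda_A$. Both bounds have unconditional expectation equal to the left side of (14). The triangle inequality, (13) and (14) now prove (15).

**Step 4: the loss.** Again condition on $\mathcal H_{t_*}$. Given $A$, let $(u_f,u_g)$ be centered Gaussian with covariance
$$E\Big[\sum_j\binom{f_j}{g_j}\binom{f_j}{g_j}^T\ \Big|\ A\Big].$$
Then $u_f\in V_A$ and $u_g\sim N(0,\Lambda_A)$. For each value of $A$, couple a vector $u\sim N(0,\Lambda)$ optimally with $u_g$. The law of $u$ does not depend on $A$, so $u$ and $A$ are independent. Define
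$$\varphi_A(u)=E[u_f\mid A,u]\in V_A,\qquad\bar\varphi(u)=E[u_f\mid u]=\sum_\alpha\mathbb P(A=\alpha)\varphi_\alpha(u).$$
Let $A_1,\dots,A_R$ be the independent posterior draws whose union is $\hat A$. They are conditionally independent of the $f_j$ and of $(A,u_f,u)$. Equality of second moments therefore gives
$$\begin{aligned}E\sum_j\|Q_{\hat A}f_j\|^2=E\|Q_{\hat A}u_f\|^2&\le E\Big\|u_f-\frac1R\sum_{l\le R}\varphi_{A_l}(u)\Big\|^2\\&=E\|u_f-\bar\varphi(u)\|^2+\frac1RE\|\varphi_A(u)-\bar\varphi(u)\|^2\\&\le(1+1/R)E\|u_f-\bar\varphi(u)\|^2\\&\le(1+1/R)E\|u_f-u\|^2.\end{aligned}$$
Remove the conditioning. Now $E\|u_f-u_g\|^2$ is bounded by (12), $E\|u_g-u\|^2$ is bounded by (15), and $\mathcal B\le2\mathcal E$. Since the $M$ triples enter the algorithm symmetrically,
$$M\,E\|Q_{\hat A}f_1\|^2\le(1+1/R)(\mathcal B+C\sqrt\delta\,\mathcal E). \tag{16}$$

**Step 5: simulation and the minimax theorem.** The real signal $h_1$ enters the pooled observations through the matrices $s_{01}\mathbf I$ and $s_{t1}B_tJ$. They satisfy
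$$s_{01}^2\mathbf I+\sum_ts_{t1}^2JB_t^TB_tJ\preceq2K^2\mathbf I.$$
By splitting, the whole experiment can therefore be generated from one observation of $h_1$ with noise variance $1/(2K^2)$, together with simulated weights and $M-1$ simulated triples. Take $\delta=c\epsilon^2$ and rescale to noise variance $\sigma^2$. Since $D/M\le2k\log(ep/m)$ and $\epsilon K^2\eta^{-3}\le C\epsilon^{-60}$, inequality (16) is (3) averaged over $\nu$.

This holds for every finitely supported prior. A randomized rule is a finite vector of selection probabilities in $L^\infty(\mathbb R^n)$. The set of rules is convex and weak-* compact, and the risk at each $(f,h)$ is a continuous linear functional on it. By the minimax theorem, for any finite set of pairs $(f,h)$ some rule satisfies (3) at all of them. By compactness, one rule satisfies (3) at every pair. ∎

### Proof of Proposition 4

**Upper bound.** We use the notation of the proof of Proposition 2, in which the excess error is $\|\hat f-f\|^2$. Given $n$ samples on a panel $A$, let $\hat f$ be a point of $\mathcal F_k$ nearest to
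$$\frac1n\sum_lY_lP_AU_l=\frac{\|\mathbf Y\|^2}{nv}h+\frac{\|\mathbf Y\|}n\zeta.$$
Here $\zeta$ is centered Gaussian, independent of $\mathbf Y$, with covariance at most $\mathbf I$. By (4), (5) and $v\le1$,
$$E\|\hat f-f\|^2\le C\|Q_Af\|^2+Ck\ell_1/n. \tag{17}$$
We may assume $\mu\ge6kp$, since otherwise $\hat\beta=0$ suffices. For $r=1$, apply (17) to the full panel.

Let $\ell_*$ be a large absolute constant. If $\ell_i<\ell_*$ for some $i<r$, replace $r$ by the least such $i$. This changes the bound by at most a factor $\ell_*$. We may thus assume that $2\le r<\infty$ and $\ell_{r-1}\ge\ell_*$. Then
$$\sum_{i<r}1/\ell_i\le\tfrac12,\qquad p/\ell_1^{65}\ge k,\qquad\ell_i+2\le\ell_{i-1}\quad(2\le i<r).$$

Number the stages backwards, from $r$ to 1. Stage $r$ takes $\lfloor\mu/(2p)\rfloor$ full samples and applies Proposition 2 with $m=\lfloor p/\ell_{r-1}^{64}\rfloor$. Each stage $i<r$ receives a panel $A_i$ with $|A_i|\le p/\ell_i^{64}$ and measures it on $\lfloor\mu\ell_i^{63}/p\rfloor$ samples. An empty panel is replaced by any single variable. The total cost is at most $\mu$.

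For $2\le i<r$, stage $i$ selects $A_{i-1}$ by (7), with $R=\lceil\ell_i\rceil$ and $m=\lfloor p/\ell_{i-1}^{65}\rfloor$. Then $(R+1)m\le p/\ell_{i-1}^{64}$ and $\log(ep/m)\le C\ell_i$. Writing $a_i=E\|Q_{A_i}f\|^2$, we obtain
$$a_{r-1}\le\frac{Ckp\,\ell_r}\mu,\qquad a_{i-1}\le\Big(1+\frac C{\ell_i}\Big)a_i+\frac{Ckp}{\mu\,\ell_i}.$$
Since $\sum_{i<r}1/\ell_i\le1/2$, it follows that $a_1\le Ckp\,\ell_r/\mu$. Applying (17) at stage 1 proves the upper bound.

**Lower bound.** Let $\Sigma=\mathbf I$ and
$$a^2=\min\{1/(4k),\ 10^{-3}p\,\ell_r/\mu\}.$$
Take $(S,i_*)$ as in the proof of Proposition 1(c). Let $\beta=a1_S$ under $\mathbb P_1$ and $\beta=a1_{S\setminus i_*}$ under $\mathbb P_0$. In each case choose $\sigma$ so that $\operatorname{Var}(Y)=1$.

Let $\hat S$ index the $k$ largest $|\hat\beta_i|$. Pairing $S\setminus\hat S$ with $\hat S\setminus S$ shows that $\|\hat\beta-a1_S\|^2\ge a^2|S\setminus\hat S|/2$. It therefore suffices to prove that $\mathbb P_1(i_*\in\hat S)\le1/2$ for every selected $k$-set $\hat S$.

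Let $N_j$ count the measurements of $X_{i_*}$ in the first $j$ stages. Under $\mathbb P_0$, given the data and $S\setminus i_*$, the index $i_*$ is uniform on $p-k+1$ values. Hence
$$E_0N_r\le2\mu/p,\qquad\mathbb P_0(i_*\in\hat S)\le4k/(3p)\le1/3.$$

In one sample, the response and the measured variables other than $X_{i_*}$ have the same joint law under both hypotheses. Under $\mathbb P_0$, $X_{i_*}$ is independent of them. Under $\mathbb P_1$, its squared multiple correlation with them is $\rho^2\le a^2/(1-ka^2)\le4a^2/3\le1/3$. A measurement of $X_{i_*}$ therefore adds at most $\rho^2/(1-\rho^2)\le2a^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$. Its likelihood ratio has second moment $1/(1-\rho^2)\le e^{2a^2}$ under $\mathbb P_0$.

If $\ell_r<8$, which includes $r=\infty$, Pinsker's inequality gives
$$\mathbb P_1(i_*\in\hat S)\le1/3+\sqrt{2a^2\mu/p}<1/2.$$

Now let $\ell_r\ge8$, and define the events $G_j=\{2a^2N_j\le\ell_{r-j+1}/4\}$. If $\mathcal L_j$ is the likelihood ratio after $j$ stages, then $E_0[\mathcal L_j^2e^{-2a^2N_j}]\le1$. For any event $G$ determined by these stages, by $(S,i_*)$ and by the randomization, Cauchy–Schwarz gives
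$$\mathbb P_1(G\cap G_j)^2\le\mathbb P_0(G)\,e^{\ell_{r-j+1}/4}. \tag{18}$$
Markov's inequality gives $\mathbb P_0(G_j^c)\le0.016\,\ell_r/\ell_{r-j+1}$. The event $G_j$ is determined before stage $j$ is observed. In particular, $\mathbb P_1(G_1^c)=\mathbb P_0(G_1^c)\le0.016$.

For $j\ge2$ put $\ell=\ell_{r-j+1}$, and note that $\ell_r\le1+\log\ell\le4\ell^{1/4}$. Applying (18) at stage $j-1$,
$$\mathbb P_1(G_{j-1}\cap G_j^c)\le\{0.064\,\ell^{-3/4}(e\ell)^{1/4}\}^{1/2}\le0.3\,\ell^{-1/4}.$$
Since $\ell_i\ge16\ell_{i+1}$ for $i<r$, these terms sum to less than $0.3$. Finally, $k/p=e^{1-\ell_1}$, so (18) at stage $r$ gives
$$\mathbb P_1(G_r\cap\{i_*\in\hat S\})\le(2e^{1-3\ell_1/4})^{1/2}<0.12.$$
The three contributions sum to less than $1/2$. ∎

### Proof of Proposition 5

Put
$$\kappa=k-1,\qquad q=\Big\lfloor\frac p{2\kappa}\Big\rfloor,\qquad\theta^2=(\log p)^{-3},\qquad t=\Big\lfloor\frac{\kappa\log p}{8\log\log p}\Big\rfloor.$$
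We may assume $\mu\le pt/8$.

Take $\kappa$ blocks of $q$ independent standard normal variables, called roots. For a set $T$ containing one root from each block, put $U_T=\kappa^{-1/2}\sum_{j\in T}X_j$. The remaining variables, at least $p/2$ in number, are called children and are given by
$$X_i=\sqrt{1-\theta^2}\,U_{T_i}+\theta W_i.$$
The $W_i$ are independent standard normal variables. The sets $T_i$ are drawn once, independently and uniformly, and they determine a nonsingular $\Sigma$. Choose a child $i_*$ uniformly, and let $\mathbb P_b$ be the law of the experiment with
$$Y=bW_{i_*}+\sqrt{1-b^2}\,\varepsilon,\qquad b\in\{0,b_1\},\quad b_1=2^{-1/2}.$$
The regression function $bW_{i_*}$ is a linear combination of $k$ regressors.

Condition on $i_*$ and on the sets $T_i$ with $i\ne i_*$. Reveal all variables except $X_{i_*}$ free of charge, and stop just before measurement $t+1$ of $X_{i_*}$. Let $\mathbb P_b^*$ be the law obtained when $U_{T_{i_*}}$ is replaced, in the formula for $X_{i_*}$, by an independent standard normal variable. Samples that omit $X_{i_*}$ have the same law in all four experiments.

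For a sample that includes $X_{i_*}$, the likelihood ratio of $\mathbb P_b(\cdot\mid T_{i_*}=T)$ to $\mathbb P_b^*$ is that of a bivariate normal pair $(U_T,V)$ with correlation $\rho$ to an independent pair. Here $V$ is $X_{i_*}-\theta bY$ scaled to unit variance, and
$$1-\rho^2=\frac{\theta^2(1-b^2)}{1-\theta^2b^2}\ge\theta^2/2.$$
Let $\omega=|T\cap T'|/\kappa$. By Mehler's expansion, the product of the ratios for $T$ and $T'$ has $\mathbb P_b^*$-mean
$$\sum_{l\ge0}\rho^{2l}\omega^l=\frac1{1-\rho^2\omega}\le(1-\rho^2)^{-\omega}\le(2/\theta^2)^\omega.$$
There are at most $t$ such samples, and $(2/\theta^2)^{t/\kappa}\le\sqrt p$. For independent uniform $T$ and $T'$, the overlap $|T\cap T'|$ is binomial with parameters $\kappa$ and $1/q$. The stopped experiments therefore satisfy
$$\chi^2(\mathbb P_b\|\mathbb P_b^*)\le(1+\sqrt p/q)^\kappa-1=o(1).$$

Under $\mathbb P_b^*$, the pair $(X_{i_*},Y)$ has correlation $\theta b$ and is independent of the other variables. Hence $\mathrm{KL}(\mathbb P_{b_1}^*\|\mathbb P_0^*)\le t\theta^2=o(1)$. By the triangle inequality, the stopped versions of $\mathbb P_{b_1}$ and $\mathbb P_0$ are at total variation distance $o(1)$, uniformly in $k\le\log p$.

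Let $N$ be the number of measurements of $X_{i_*}$, and let $\hat i$ be a child maximizing $|\hat\beta_i|$. Under $\mathbb P_0$ the original experiment is independent of $i_*$. Thus $\mathbb P_0(N>t)\le2\mu/(pt)\le1/4$ and $\mathbb P_0(\hat i=i_*)\le2/p$. For large $p$ it follows that
$$\mathbb P_{b_1}(N\le t,\ \hat i\ne i_*)\ge1/2.$$
On this event, Bessel's inequality for the orthonormal variables $W_i$ shows that the excess error is at least
$$\sum_{\text{children }i}\big(\theta\hat\beta_i-b_11_{i=i_*}\big)^2\ge b_1^2/2=1/4.$$
The Bayes risk is therefore at least $1/8$, and so is the risk for some $\Sigma$ and $\beta$. ∎
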